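\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof:}\ }
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{{\sf T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{A SHARP DICTIONARY-INDEPENDENT ANALYSIS OF THE\\
NATURAL KLMS ALGORITHM WITH DEPENDENT INPUTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the natural kernel least mean square (Natural KLMS)
algorithm without the independence assumption. The analysis covers every
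step size $0<\eta<2$. It gives mean-square stability, together with
transient and steady-state error bounds whose constants do not depend on the
dictionary. For inputs of memory $\tau\ge3$, the worst-case transient
error at a large time $n$ has the exact order
$(1+\eta\tau)/(\eta(2-\eta)^2n)$. For geometrically mixing inputs, the exact
order is $(\log n)/n$ on the input stream and $(\log n)^3/n$ on a fresh
input. The $1/n$ rate recently proved for independent inputs therefore fails
for this class, however fast the mixing. For independent inputs, the best
known factor $(2-\eta)^{-3}$ in the $1/n$ term is lowered to
$(2-\eta)^{-3/2}$, which is optimal over bounded regressors. Explicit
examples prove the lower bounds.
\end{abstract}

\section{Introduction}

Kernel adaptive filters learn a nonlinear system online in a reproducing
kernel Hilbert space (RKHS) \cite{liu}. The Natural KLMS algorithm does so by
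stochastic gradient descent within the span of a dictionary. Takizawa, Yukawa
and Richard \cite{tyr} analyzed it for i.i.d.\ Gaussian inputs, building on
\cite{chen}. They showed, under an independence assumption and an
approximation of the optimal error, that it is mean-square stable if a
certain $r^2\times r^2$ matrix $K$ is stable, where $r$ is the dictionary
size. They also expressed the mean squared error (MSE) through $K$. Their
simulations use a correlated input, as nearly all applications do. A natural
question is what can be guaranteed for such inputs, at a given time and for
all dictionaries at once. Uniformity matters because the smallest eigenvalue
of the correlation matrix of the regressor is at most $1/r$, and is often far
smaller.

Let us place this question among earlier studies. Stability of the LMS
algorithm with mixing regressors is classical \cite{guo}, exact moment
recursions exist for short delay lines \cite{douglas}, and least squares with
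Markovian data is studied in \cite{bresler}. The transient estimates of these
works depend on the dimension or on the conditioning. Estimates free of both
are known as last-iterate bounds for stochastic gradient descent. For i.i.d.\
data, after progress in \cite{varre,attia}, Derezi\'nski and Dong \cite{dd}
proved the rate $O(1/(\eta n))$ for $\eta\le1$. Schliserman and Koren
\cite{sk} proved $O(1/(\eta(2-\eta)^3n))$ for $\eta<2$, and left the exact
dependence on $2-\eta$ open. These two papers compare a run with runs in
which updates are deleted, and rely on the fact that deletion preserves the
law of an i.i.d.\ sequence. Dimension-free bounds are also known for cyclic
projections \cite{evron,swartworth}. We know of none for mixing inputs over
the whole range of step sizes.

In this paper, we determine the worst-case transient of Natural KLMS up to
absolute constants; see Table~\ref{tb:orders}. The main result is
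Theorem~\ref{th:main} with its converse, Theorem~\ref{th:lower}.
Theorems~\ref{th:iid} and~\ref{th:loweriid} answer the question of \cite{sk}
for noiseless quadratic losses and large $n$. Theorems~\ref{th:stab}
and~\ref{th:curve} give stability and bound the learning curve with noise and
modeling error. The idea of deleting updates is due to \cite{dd}, and to
\cite{sk} for blocks. Our ingredients are a comparison of two deletions of
different lengths, a second use of the resulting bound to remove a factor
$\tau$, and an input that makes the weight error rotate much faster than it
decays.

\begin{table}[t]
\centering
\caption{Exact worst-case orders of the errors defined in \eqref{eq:TR}, for
fixed parameters and all sufficiently large $n$. Here $\delta=2-\eta$ and
$\beta$ is the mixing coefficient of the input. The last two rows are
attained with the Gaussian kernel, and the first with the linear kernel.}
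\label{tb:orders}
\medskip
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|c|c|}
\hline
Input class & On the stream, $\cT_n$ & On a fresh input, $\cR_n$\\ \hline
i.i.d. & $\dfrac1{\eta\delta^{3/2}n}$ & $\dfrac1{\eta\delta^{3/2}n}$\\ \hline
$\beta(\tau)=0$, $\tau\ge3$ & $\dfrac{1+\eta\tau}{\eta\delta^2n}$ &
$\dfrac{(1+\eta\tau)^3}{\eta\delta^2n}$\\ \hline
$\beta(k)\le e^{-k/\tau_0}$ & $\dfrac{\tau_0\log n}{\delta^2n}$ &
$\dfrac{\eta^2(\tau_0\log n)^3}{\delta^2n}$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

We observe inputs $u_n\in\real^L$ and outputs $d_n:=\psi(u_n)+\nu_n$, where
$\psi$ is the unknown system and $\nu_n$ is noise. Let $\cH$ be the RKHS of
the Gaussian kernel $\kappa(u,u'):=\exp(-\norm{u-u'}^2/(2\sigma^2))$. The
results of Section~\ref{sec:analysis} hold for any positive definite kernel
with $\kappa(u,u)\le1$. We fix a linearly independent dictionary
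$\{\kappa(\cdot,\bar u_j)\}_{j=1}^r$, with span $\cM$ and Gram matrix $G$. The
filter, its error and its MSE are
\[
\varphi_n:=\sum_{j=1}^r[\alpha_n]_j\,\kappa(\cdot,\bar u_j),\qquad
e_n:=d_n-\varphi_n(u_n),\qquad J_n:=E(e_n^2).
\]
We write $\norm{\cdot}$ for Euclidean and operator norms, and
$\norm{\cdot}_j$ for the $L^j$ norm of a random variable.

Let $(u_n)_{n\in\mathbb Z}$ be strictly stationary. For $k\ge1$, the mixing
coefficient $\beta(k)$ is the total variation distance between the joint law
of $(u_j)_{j\le0}$ and $(u_j)_{j\ge k}$ and the product of their laws. It is
nonincreasing in $k$. If a function of these two sequences takes values in
$[0,a]$, then making the sequences independent changes its mean by at most
$a\beta(k)$. I.i.d.\ inputs have $\beta(1)=0$, and a delay line of length $L$
fed by an i.i.d.\ signal has $\beta(L)=0$. The input is {\it geometrically
mixing} if $\beta(k)$ decays exponentially. Stable Gaussian autoregressive
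inputs, such as those simulated in \cite{tyr}, have this property
\cite{mokkadem}.

\section{The Natural KLMS algorithm}

With $\kappa_n:=[\kappa(u_n,\bar u_1),\dots,\kappa(u_n,\bar u_r)]^\T$, the
algorithm of \cite{tyr} is $\alpha_{n+1}=\alpha_n+\eta e_nG^{-1}\kappa_n$,
$\alpha_0=0$. As in that paper, we pass to the orthonormal coordinates
$\theta_n:=G^{1/2}\alpha_n$ and $x_n:=G^{-1/2}\kappa_n$ of $\cM$, in which
\begin{equation}
\theta_{n+1}=\theta_n+\eta e_nx_n,\qquad e_n=d_n-x_n^\T\theta_n .
\end{equation}
The vector $x_n$ represents the orthogonal projection of $\kappa(\cdot,u_n)$
onto $\cM$. Hence $\norm{x_n}\le1$ for every dictionary. Define
\[
R:=E(x_nx_n^\T),\qquad A_t:=I-\eta x_tx_t^\T,\qquad
\Phi_{t,s}:=A_{t-1}\cdots A_s,\qquad \Phi_{s,s}:=I .
\]
The transient is measured by
\begin{equation}\label{eq:TR}
\cT_n:=\sup_{\norm z=1}E\big((x_n^\T\Phi_{n,0}z)^2\big),\qquad
\cR_n:=\sup_{\norm z=1}E\big(z^\T\Phi_{n,0}^\T R\,\Phi_{n,0}z\big).
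\end{equation}
For noiseless systems $\psi\in\cM$ of unit norm, $\cT_n$ is the largest value
of $J_n$, and $\cR_n$ is the largest MSE of $\varphi_n$ on an independent
copy of the input. The two coincide for i.i.d.\ inputs.

\section{Performance analysis}\label{sec:analysis}

\subsection{Key idea and assumption}

\begin{assumption}
The input is strictly stationary. The noise is independent of the input,
zero-mean and white, with variance $\sigma_\nu^2$. The function $\psi$ is
bounded and measurable, as is every element of $\cH$. The step size satisfies
$0<\eta<2$.
\end{assumption}
This assumption is in force throughout. We put
\[
\delta:=2-\eta,\qquad \mu:=\eta\delta\le1 .
\]
For an initial vector $z$, let $z_t:=\Phi_{t,0}z$ and $f_t:=x_t^\T z_t$. Since
$\norm{z_t}^2-\norm{z_{t+1}}^2=\eta(2-\eta\norm{x_t}^2)f_t^2$, we have the
standard energy relation
\begin{equation}\label{eq:energy}
\mu f_t^2\le\norm{z_t}^2-\norm{z_{t+1}}^2\le2\eta f_t^2 .
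\end{equation}
In particular $\norm{A_t}\le1$. The relation holds for every sequence of
regressors, so it also applies to the reversed products $\Phi_{t,s}^\T$.

Deleting a long block of updates makes the parts before and after it nearly
independent. The law of the outcome then hardly depends on the length of the
block, which lets us compare runs of different durations. The next lemma
bounds the cost of a deletion. It extends the leave-one-out estimate of
\cite{dd} to blocks and to all $\eta<2$.

\begin{lemma}[Block deletion]\label{lem:del}
Let $1\le\ell\le T$ and $\Delta_{k,\ell}:=z_k-z_{k+\ell}$. For every
realization of the input,
\begin{align}
\sum_{k\ge0}\norm{\Delta_{k,\ell}}^2&\le\frac{\eta\ell^2}{\delta}\norm z^2,
\label{eq:del1}\\
\sum_{k=0}^{T-\ell}\Big|\norm{\Phi_{T,k+\ell}z_k}^2-\norm{z_T}^2\Big|
&\le\frac{\ell(1+2\eta\ell)}{\delta}\norm z^2 .\label{eq:del2}
\end{align}
\end{lemma}
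\pf Let $I_k:=\{k,\dots,k+\ell-1\}$. Since
$\Delta_{k,\ell}=\eta\sum_{j\in I_k}f_jx_j$, we have
$\norm{\Delta_{k,\ell}}^2\le\eta^2\ell\sum_{j\in I_k}f_j^2$. Each index lies
in at most $\ell$ blocks, so \eqref{eq:energy} gives \eqref{eq:del1}.

Next run the filter backward from $z_T$. That is, put
$w_t:=\Phi_{T,t}^\T z_T$ and $\bar f_t:=x_t^\T w_{t+1}$, so that
$w_t=w_{t+1}-\eta\bar f_tx_t$. Using \eqref{eq:energy} in both directions,
\begin{equation}\label{eq:both}
\mu\sum_{t=0}^{T-1}(f_t^2+\bar f_t^2)
\le(\norm z^2-\norm{z_T}^2)+\norm{z_T}^2=\norm z^2 .
\end{equation}
For $j\in I_k$ we have
$w_{k+\ell}=w_{j+1}+\eta\sum_{i=j+1}^{k+\ell-1}\bar f_ix_i$, and so
$|x_j^\T w_{k+\ell}|\le|\bar f_j|+\eta\sum_{i\in I_k}|\bar f_i|$. It follows
that
\[
2|w_{k+\ell}^\T\Delta_{k,\ell}|
\le\eta(1+\eta\ell)\sum_{j\in I_k}(f_j^2+\bar f_j^2).
\]
Because $\Phi_{T,k+\ell}z_k=z_T+\Phi_{T,k+\ell}\Delta_{k,\ell}$, the $k$th term
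of \eqref{eq:del2} is at most
\[
2|w_{k+\ell}^\T\Delta_{k,\ell}|+\norm{\Delta_{k,\ell}}^2
\le\eta(1+2\eta\ell)\sum_{j\in I_k}(f_j^2+\bar f_j^2).
\]
Sum over $k$ and use \eqref{eq:both}.\qed

\subsection{Weight error analysis}

Fix any $\varphi\in\cM$, with coordinate vector $\theta$, so that
$\norm\theta=\norm\varphi_\cH$. Let $\rho_n:=\psi(u_n)-\varphi(u_n)$, which is
bounded. The weight error $v_n:=\theta_n-\theta$ satisfies
\begin{equation}\label{eq:v}
v_n=\Phi_{n,0}v_0+\eta\sum_{s=0}^{n-1}\Phi_{n,s+1}x_s(\rho_s+\nu_s).
\end{equation}

Let $z$ be a deterministic unit vector and $\tau\ge1$ an integer. The vector
$z_n$ depends only on inputs before time $n$, and
$|x_{n+\tau-1}^\T z_n|\le|f_{n+\tau-1}|+\eta\sum_{j=n}^{n+\tau-2}|f_j|$. By the
definition of $\beta(\tau)$,
\begin{equation}\label{eq:ahead}
E(z_n^\T Rz_n)\le
\Big(\norm{f_{n+\tau-1}}_2+\eta\sum_{j=n}^{n+\tau-2}\norm{f_j}_2\Big)^2
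+\beta(\tau).
\end{equation}
This yields the following stability statement, which is of a classical kind
(cf.\ \cite{guo}).

\begin{theorem}[Stability in the mean and in the mean square]\label{th:stab}
Let the input be geometrically mixing and $R$ positive definite. For every
$0<\eta<2$, the moments $E(v_n)$, $E(v_nv_n^\T)$ and $J_n$ converge to finite
limits that do not depend on the initial vector. For i.i.d.\ inputs, the
matrix $K$ of \cite{tyr}, which represents the map $X\mapsto E(A_0XA_0)$, has
spectral radius less than one.
\end{theorem}
\pf Let $\lambda\in(0,1]$ be the smallest eigenvalue of $R$, and put
$F_n:=E\norm{z_n}^2$. By \eqref{eq:ahead}, the Cauchy--Schwarz inequality and
\eqref{eq:energy},
$\lambda F_n\le(4\tau/\mu)(F_n-F_{n+\tau})+\beta(\tau)$. Iterating, and using
that $F_n$ is nonincreasing, we obtain
\[
F_n\le\Big(1-\frac{\lambda\mu}{4\tau}\Big)^{\lfloor n/\tau\rfloor}
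+\frac{\beta(\tau)}\lambda .
\]
Summing over an orthonormal basis bounds $E\norm{\Phi_{n,0}}^2$ by $r$ times
the right side. For i.i.d.\ inputs, $\tau=1$ gives exponential decay, and
hence the claim about $K$. In general, $\tau=\lceil n^{1/3}\rceil$ gives
$\sum_n(E\norm{\Phi_{n,0}}^2)^{1/2}<\infty$.

Now shift the input by $n$ in \eqref{eq:v}. The first term tends to zero in
$L^2$. The terms with $\rho_s$ become the partial sums of
$\eta\sum_{s<0}\Phi_{0,s+1}x_s\rho_s$, which converges in $L^2$. Given the
input, the terms with $\nu_s$ have mean zero and covariance
$\eta^2\sigma_\nu^2\sum_{s=-n}^{-1}\Phi_{0,s+1}x_sx_s^\T\Phi_{0,s+1}^\T$, which
converges in $L^1$. Since $e_n=\nu_n+\rho_n-x_n^\T v_n$, all three moments
converge.\qed

No larger range of step sizes works for all inputs. If $r=1$ and
$u_n\equiv\bar u_1$, then $A_t=1-\eta$, and $E(v_n^2)$ is unbounded whenever
$\eta\ge2$ and $\sigma_\nu>0$.

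\subsection{Mean-square error analysis}

The rate in the preceding proof depends on $\lambda$. The main theorem removes
this dependence, and does not require $R$ to be invertible. For an integer
$\tau\ge1$, put
\begin{equation}\label{eq:U}
Q:=\frac{1+\eta\tau}{\delta},\qquad
U_n:=\frac1\mu\Big(\frac{160\,Q}{n}+80\beta(\tau)\Big),\qquad
n_0:=\max\Big\{8\tau,\frac{32\eta\tau^3}{\delta}\Big\}.
\end{equation}

\begin{theorem}[Transient MSE for dependent inputs]\label{th:main}
For every dictionary, every $\tau\ge1$ and every $n\ge n_0$,
\[
\cT_n\le U_n,\qquad \cR_n\le2(1+\eta\tau)^2U_n .
\]
More generally, if $z$ is a function of $(u_j)_{j<0}$ with $\norm z\le M$,
then
\begin{equation}\label{eq:main}
\mu\,E\big((x_n^\T\Phi_{n,0}z)^2\big)
\le\frac{160\,Q}{n}E\norm z^2+80\beta(\tau)M^2 .
\end{equation}
\end{theorem}
\pf Write $\beta:=\beta(\tau)$ and $F_t:=E\norm{z_t}^2$.

{\it Step 1: a window of $\tau$ errors.} Let $m\ge\tau$ and $0\le k\le m-\tau$.
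Consider
\[
\norm{\Phi_{m,k+\tau}z_k}^2\quad\text{and}\quad
\norm{\Phi_{m+\tau,k+2\tau}z_k}^2 .
\]
These are the same $[0,M^2]$-valued function of $(u_j)_{j<k}$ and
$(u_{k+\ell+i})_{i\ge0}$, with $\ell=\tau$ and $\ell=2\tau$ respectively. If
the two sequences were independent, the two means would be equal by
stationarity. The actual means thus differ by at most $2\beta M^2$. Apply
\eqref{eq:del2} with $(T,\ell)=(m,\tau)$ and with $(T,\ell)=(m+\tau,2\tau)$,
and average over $k$. The two constants in \eqref{eq:del2} add up to
$\tau(3+10\eta\tau)/\delta\le10\tau Q$. With \eqref{eq:energy}, we get
\begin{equation}\label{eq:window}
\mu\sum_{s=0}^{\tau-1}E(f_{m+s}^2)\le F_m-F_{m+\tau}
\le\frac{10\tau Q}{m-\tau+1}F_0+2\beta M^2 .
\end{equation}

{\it Step 2: a single error.} Keeping one term of \eqref{eq:window} would lose
a factor $\tau$. We show instead that the first term is not much larger than
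the others. For $0\le k\le n/4$ and $0\le s<\tau$, put
\[
p_{k,s}:=x_{n+s}^\T\Phi_{n+s,k+\tau+s}\,z_k,\qquad
q_{k,s}:=x_{n+s}^\T\Phi_{n+s,k+\tau+s}\,\Delta_{k,\tau+s}.
\]
Then $p_{k,s}=f_{n+s}+q_{k,s}$. The product in $p_{k,s}$ has $m:=n-k-\tau$
factors for every $s$. As in Step~1, this gives
$|E(p_{k,0}^2)-E(p_{k,s}^2)|\le2\beta M^2$. Therefore
\begin{equation}\label{eq:compare}
\norm{f_n}_2\le\norm{f_{n+s}}_2+\norm{q_{k,s}}_2+\norm{q_{k,0}}_2
+\sqrt{2\beta}\,M .
\end{equation}
The variable $q_{k,s}$ is itself the error, after $m$ steps, of a run started
at time $k+\tau+s$. Its initial vector $\Delta_{k,\tau+s}$ depends only on
earlier inputs and has norm at most $2M$. Also $m-\tau+1\ge n/2$, because
$n\ge8\tau$. Applying \eqref{eq:window} to this run gives
\[
\mu E(q_{k,s}^2)\le\frac{20\tau Q}{n}E\norm{\Delta_{k,\tau+s}}^2+8\beta M^2 .
\]
There are at least $n/4$ values of $k$. By \eqref{eq:del1} and $n\ge n_0$, the
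average of $E\norm{\Delta_{k,\tau+s}}^2$ over $k$ is at most
$16\eta\tau^2F_0/(\delta n)\le F_0/(2\tau)$. So the average of
$\mu E(q_{k,s}^2)$ over $k$ is at most $10QF_0/n+8\beta M^2$. By
\eqref{eq:window} at time $n$, the average of $\mu E(f_{n+s}^2)$ over $s$ is at
most $20QF_0/n+2\beta M^2$. Squaring \eqref{eq:compare} and averaging over $k$
and $s$, we find
\[
\mu E(f_n^2)\le4\Big((20+10+10)\frac{QF_0}{n}+(2+8+8+2)\beta M^2\Big).
\]
This is \eqref{eq:main}, and it contains $\cT_n\le U_n$. Finally,
\eqref{eq:ahead} gives $\cR_n\le(1+\eta\tau)^2U_n+\beta$, and
$\beta\le U_n$.\qed

Section~\ref{sec:lower} shows that the factor $\delta^{-2}$ in $U_n$ is
necessary as soon as $\tau\ge3$. For independent inputs it can be lowered. We
use Cauchy's estimate, as \cite{dd} does. The gain comes from applying it to a
filter that skips half of its updates, for which the disc of contractivity has
radius of order $\sqrt\delta$ rather than $\delta$.

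\begin{theorem}[Transient MSE for independent inputs]\label{th:iid}
For i.i.d.\ inputs, every dictionary and every $n\ge1$,
\[
\cT_n=\cR_n\le\min\Big\{\frac{12}{\eta\delta^2n},\
\frac{3}{\eta\delta^{3/2}n}+\frac{9000}{\eta\delta^4n^2}\Big\}.
\]
\end{theorem}
\pf Equip the complex $r\times r$ matrices with the operator norm. Let
$\cK(X):=E(A_0XA_0)$ and $\cD:=\mathrm{id}-\cK$. Since
$E\norm{z_n}^2=z^\T\cK^n(I)z$, relation \eqref{eq:energy} gives
$\mu\cT_n\le\norm{\cD\cK^n}$. For $\zeta\in\mathbb C$, put
$\cK_\zeta:=\mathrm{id}-\zeta\cD$. With $B:=\eta x_0x_0^\T$,
\[
\cK_\zeta(X)=E\big((I-\zeta B)X(I-\zeta B)+\zeta(1-\zeta)BXB\big).
\]
Suppose that $\operatorname{Re}\zeta>0$ and
\begin{equation}\label{eq:region}
\frac{|\zeta|}{\operatorname{Re}\zeta}\big(|\zeta|+|1-\zeta|\big)
\le1+\frac\delta2 .
\end{equation}
Since $1+\delta/2\le2/\eta$, we have
$|1-\zeta t|^2+|\zeta(1-\zeta)|t^2\le1$ for $0\le t\le\eta$. Hence
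\[
\norm{(I-\zeta B)a}^2+|\zeta(1-\zeta)|\,\norm{Ba}^2\le\norm a^2
\]
for all $a\in\mathbb C^r$, and likewise for $\bar\zeta$. The Cauchy--Schwarz
inequality then gives $|a^*\cK_\zeta(X)b|\le\norm X\norm a\norm b$. That is,
$\norm{\cK_\zeta}\le1$.

Condition \eqref{eq:region} holds on two discs. If
$|\zeta-1|\le\varrho:=\delta/12<1/6$, its left side is at most
$(1+\varrho)(1+2\varrho)/(1-\varrho)\le1+6\varrho$. If
$|\zeta-\frac12|\le\varrho:=\sqrt\delta/6<1/4$, then
$|\zeta|\le\operatorname{Re}\zeta+2\varrho^2$ and
$|1-\zeta|\le1-\operatorname{Re}\zeta+2\varrho^2$, so the left side is at most
$(1+8\varrho^2)(1+4\varrho^2)\le1+14\varrho^2$.

Let $\cP:=\cK_{1/2}$. Apply Cauchy's estimate to the first and third
derivatives of the powers of $\cK_\zeta$ at the two centers. As
$\delta/12\le\sqrt\delta/6$, we obtain, for $k\ge0$,
\[
\norm{\cD\cK^n}\le\frac{12}{\delta n},\qquad
\norm{\cD\cP^{2n}}\le\frac{3}{\sqrt\delta\,n},\qquad
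\norm{\cD^3\cK^k},\ \norm{\cD^3\cP^k}\le\frac{6\,(12/\delta)^3}{(k+1)^3}.
\]
The first inequality gives the first bound of the theorem. Moreover
$\cP^2-\cK=\cD^2/4$, so
\[
\cD\cP^{2n}-\cD\cK^n=\frac14\sum_{j=0}^{n-1}\cD^3\cP^{2j}\cK^{n-1-j}.
\]
Both $\cP$ and $\cK$ are contractions, and $\max\{2j,n-1-j\}+1\ge2n/3$. The
right side thus has norm at most
$\frac n4\cdot6\,(18/(\delta n))^3\le9000/(\delta^3n^2)$, which gives the
second bound.\qed

The proof uses only $0\preceq B\preceq\eta I$. It therefore covers the
noiseless convex quadratic losses of arbitrary rank considered in \cite{sk}.

We now restore the noise and the modeling error. Put $h_{t,t}:=1$ and
$h_{t,s}:=-\eta x_t^\T\Phi_{t,s+1}x_s$ for $s<t$, and let
$\varepsilon_t:=\sum_{s=0}^th_{t,s}\rho_s$. By \eqref{eq:v} with
$v_0=-\theta$,
\begin{equation}\label{eq:J}
J_n=\sigma_\nu^2\sum_{s=0}^nE(h_{n,s}^2)
+E\big((x_n^\T\Phi_{n,0}\theta+\varepsilon_n)^2\big).
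\end{equation}
Applying \eqref{eq:energy} to the backward run from $x_n$ gives
\begin{equation}\label{eq:noise}
\frac\eta2\big(\norm{x_n}^2-\norm{\Phi_{n,0}^\T x_n}^2\big)
\le\sum_{s=0}^{n-1}h_{n,s}^2\le\frac\eta\delta\norm{x_n}^2 .
\end{equation}
Also $\varepsilon_t=\rho_t-x_t^\T w_t$, where $w_0:=0$ and
$w_{t+1}:=w_t+\eta\varepsilon_tx_t$. Expanding the square yields
$\norm{w_T}^2\le\sum_{t<T}(2\eta\varepsilon_t\rho_t-\mu\varepsilon_t^2)$. This
implies the well-known robustness inequalities (cf.\ \cite{clw,hsk})
\begin{equation}\label{eq:robust}
\sum_{t=0}^{T-1}|\varepsilon_t|^2\le\frac4{\delta^2}\sum_{t=0}^{T-1}|\rho_t|^2,
\qquad
\norm{w_T}^2\le\frac\eta\delta\sum_{t=0}^{T-1}|\rho_t|^2 .
\end{equation}
They hold with any real sequence in place of $(\rho_t)$, and so with any
complex one.

\begin{theorem}[Learning curve and MSE in the steady state]\label{th:curve}
For every $\varphi\in\cM$, $\tau\ge1$ and $n\ge n_0$,
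\[
J_n\le\sigma_\nu^2\Big(1+\frac{\eta\tr R}{\delta}\Big)
+\Big(\sqrt{\cT_n}\,\norm\varphi_\cH
+\frac{5+2\log(1+320Q)}{\delta}\norm{\rho_0}_2
+\frac{\sqrt{n\beta(\tau)}}{\delta}\norm{\rho_0}_\infty\Big)^2,
\]
where $\tr R\le1$ and $\cT_n\le U_n$. Under the hypotheses of
Theorem~\ref{th:stab}, and with
$J_{\min}:=\min_{\varphi\in\cM}E((d_0-\varphi(u_0))^2)$,
\[
\sigma_\nu^2\Big(1+\frac{\eta\tr R}2\Big)\le\lim_{n\to\infty}J_n\le
\sigma_\nu^2\Big(1+\frac{\eta\tr R}\delta\Big)
+\frac4{\delta^2}(J_{\min}-\sigma_\nu^2).
\]
\end{theorem}
\pf Under the hypotheses of Theorem~\ref{th:stab}, its proof shows that
$E\norm{\Phi_{n,0}}^2\to0$ and that $E(\varepsilon_n^2)$ converges. The limit
is at most $4E(\rho_0^2)/\delta^2$ by \eqref{eq:robust}. The steady-state
bounds follow from \eqref{eq:J} and \eqref{eq:noise}, with the optimal
$\varphi$.

For the first claim, it remains to bound $\norm{\varepsilon_n}_2$. We average
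over the starting time. Put
\[
m:=\Big\lceil\frac{n}{160Q}\Big\rceil,\qquad
\varepsilon_t^{(j)}:=\sum_{s=t-j}^th_{t,s}\rho_s,\qquad
\bar\varepsilon_t:=\frac1m\sum_{j=n}^{n+m-1}\varepsilon_t^{(j)} .
\]
For $t\ge n+m$,
\[
\bar\varepsilon_t=\frac1{2\pi}\int_{-\pi}^{\pi}V(\omega)e^{i\omega t}
\sum_{s=0}^th_{t,s}e^{-i\omega s}\rho_s\,d\omega,
\]
where $V$ is the de la Vall\'ee Poussin kernel
\[
V(\omega):=\frac1m\sum_{j=n}^{n+m-1}\sum_{|l|\le j}e^{il\omega}
=\frac{\sin((2n+m)\omega/2)\sin(m\omega/2)}{m\sin^2(\omega/2)} .
\]
Since $|V(\omega)|\le\min\{2n+m,\ \pi/|\omega|,\ \pi^2/(m\omega^2)\}$, we have
$\frac1{2\pi}\int|V|\le2+\log(1+2n/m)$. Apply Minkowski's inequality over
$n+m\le t<T$, and then \eqref{eq:robust} for each $\omega$. Square, take
expectations, divide by $T$ and let $T\to\infty$. As $(\bar\varepsilon_t)$ is
stationary, this gives
\[
\norm{\bar\varepsilon_n}_2\le\frac2\delta\big(2+\log(1+320Q)\big)\norm{\rho_0}_2 .
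\]
For $0\le j<m$, we have
$\varepsilon_n-\varepsilon_n^{(n+j)}=x_n^\T\Phi_{n,0}z$ with
$z:=\eta\sum_{s=-j}^{-1}\Phi_{0,s+1}x_s\rho_s$. This $z$ depends only on the
inputs before time $0$, and
$\norm z^2\le(\eta/\delta)\sum_{s=-j}^{-1}\rho_s^2$ by \eqref{eq:robust}. Now
use \eqref{eq:main}, with $j\le n/(160Q)$ and $Q\ge1/2$, to get
\[
\norm{\varepsilon_n-\varepsilon_n^{(n+j)}}_2^2
\le\delta^{-2}\big(\norm{\rho_0}_2^2+n\beta(\tau)\norm{\rho_0}_\infty^2\big).
\]
The same bound holds for $\norm{\varepsilon_n-\bar\varepsilon_n}_2^2$, and the
triangle inequality completes the proof.\qed

\section{Worst-case examples}\label{sec:lower}

We give two examples which show that Theorems~\ref{th:main} and~\ref{th:iid}
are sharp. The examples depend on $n$, as they must in view of the fast decay
in the proof of Theorem~\ref{th:stab}. The symbol $\asymp$ means that the ratio
of the two sides lies between two positive absolute constants.

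In the first example, the memory of the input makes the weight error rotate.
The error then reaches a strongly excited direction just at time $n$. The role
of such rotations in products of projections is known from
\cite{evron,swartworth}. The comparison with a deterministic flow in Step~4 is
an averaging argument in the spirit of \cite{solo}.

\begin{theorem}[Exact orders for dependent inputs]\label{th:lower}
Fix $0<\eta<2$ and the width $\sigma$ of the Gaussian kernel. Take suprema
over the input dimension, the dictionary and the inputs of the stated class.

\noindent{\rm(a)} Fix $\tau\ge3$. Over inputs with $\beta(\tau)=0$, for all
sufficiently large $n$,
\[
\sup\cT_n\asymp\frac{1+\eta\tau}{\eta\delta^2n},\qquad
\sup\cR_n\asymp\frac{(1+\eta\tau)^3}{\eta\delta^2n}.
\]
Zero-mean Gaussian moving-average inputs attain these orders.

\noindent{\rm(b)} Fix $\tau_0>0$. Over inputs with $\beta(k)\le e^{-k/\tau_0}$
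for all $k\ge1$, for all sufficiently large $n$,
\[
\sup\cT_n\asymp\frac{\tau_0\log n}{\delta^2n},\qquad
\sup\cR_n\asymp\frac{\eta^2(\tau_0\log n)^3}{\delta^2n}.
\]
\end{theorem}
\pf The upper bounds follow from Theorem~\ref{th:main}, with
$\tau=\lceil\tau_0\log n\rceil$ in case (b). For the lower bounds, rescale so
that $\sigma=1$. In case (a) put $p:=1$. In case (b) put $p:=n^{-1/10}$ and
$\tau:=\lfloor(\tau_0/20)\log n\rfloor$. In both cases let
\[
\Lambda:=\frac{\eta\tau}{70\delta},\qquad\gamma:=\frac{1+\Lambda}6,\qquad
N:=\lceil\Lambda\rceil,\qquad L:=2N .
\]
One of $\delta$ and $\eta\tau$ is at least $1$, so
$\delta+\eta\tau/70\ge(1+\eta\tau)/140$. Hence $\gamma\ge Q/840$. It suffices
to construct examples with
\begin{equation}\label{eq:goal}
\cT_n\ge(1-o(1))\frac{\gamma}{16\mu n},\qquad\text{respectively}\qquad
\cR_n\ge(1-o(1))\frac{\gamma(1+\eta\tau)^2}{176\,\mu n}.
\end{equation}

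{\it Step 1: a deterministic flow.} Let $S$ be the skew-symmetric matrix with
$N$ diagonal $2\times2$ blocks that generate rotations of frequencies
$(j-\frac12)/N$, $1\le j\le N$. Then $\norm S\le1$. Let $g\in\real^L$ have norm
$N^{-1/2}$ in each block. We claim that, for any $0\preceq D\preceq I/4$,
\begin{equation}\label{eq:flow}
H:=\Lambda S+\gamma gg^\T+D\quad\text{satisfies}\quad
g^\T e^{-H}y_0\ge\tfrac14\ \text{ for some unit vector }y_0 .
\end{equation}
Indeed, $g^\T e^{tS}g=\sin t/(2N\sin(t/(2N)))$. For $0<t\le\Lambda$, its
modulus is at most $\frac{24}{23}|\sin t|/t$. Since
$\int_0^\infty(\sin t/t)^2dt=\pi/2$, the vector $\bar w(t):=e^{t\Lambda S}g$
satisfies
\[
\int_0^1(g^\T\bar w(t))^2dt\le\min\Big\{1,\frac2\Lambda\Big\}
\le\frac3{1+\Lambda}=\frac1{2\gamma}.
\]
For $w(t):=e^{t(\Lambda S-\gamma gg^\T)}g$, we have
\[
\frac d{dt}\norm{w-\bar w}^2=-2\gamma(g^\T w)(g^\T w-g^\T\bar w)
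\le\frac\gamma2(g^\T\bar w)^2 .
\]
Thus $\norm{w(1)-\bar w(1)}\le1/2$, and $\norm{w(1)}\ge1/2$. The matrices
$-H^\T$ and $\Lambda S-\gamma gg^\T$ differ by $D$, and both generate
contraction semigroups. Duhamel's formula gives
$\norm{e^{-H^\T}g}\ge1/2-\norm D\ge1/4$, which proves \eqref{eq:flow}.

{\it Step 2: the input.} Let $\vartheta:=\pi/\tau$, $a_k:=\sin k\vartheta$ and
$b_k:=\sin2k\vartheta$. Since $\tau\ge3$,
\begin{align*}
\chi:=\sum_{k=0}^{\tau-1}(a_{k+1}b_k-a_kb_{k+1})
&=\sin\vartheta\sum_{k=1}^{\tau-1}(\sin k\vartheta+\sin3k\vartheta)\\
&=\sin\vartheta\Big(\cot\frac\vartheta2+\cot\frac{3\vartheta}2\Big)
\ge1+\cos\vartheta\ge\frac32 .
\end{align*}
Let $c_0,\dots,c_\tau$ be real numbers, chosen in Step~5, with $c_0=c_\tau=0$
and $\sum_{k=0}^{\tau-1}(c_{k+1}-c_k)^2=2$. Let the innovations
$(\xi_t,\xi'_t)\in\real^L\times\real$ be i.i.d., equal to zero with probability
$1-p$ and drawn from $\mathcal N(0,I/p)$ otherwise. They have identity
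covariance. With $s_1^2:=\Lambda/(\eta^2\chi n)$ and $s_2^2:=\gamma/(\mu n)$,
define
\begin{gather*}
q_t:=\sum_{k=1}^{\tau-1}\big(s_1(a_kI+b_kS)\xi_{t-k}+s_2c_k\xi'_{t-k}\,g\big),\\
\dot q_t:=q_{t+1}-q_t,\qquad u_t:=\dot q_t+\eta q_t .
\end{gather*}
The input $u_t$ depends only on the innovations at times $t-\tau+1,\dots,t$.
Hence $\beta(\tau)=0$, and in case (a) the input is a Gaussian moving average.

In case (b), the sequences $(u_j)_{j\le0}$ and $(u_j)_{j\ge1}$ share $\tau-1$
innovations. Replace these by independent copies in the second sequence. This
makes the sequences independent, and changes nothing outside an event of
probability at most $2\tau p$. So for $1\le k<\tau$ and large $n$,
\[
\beta(k)\le2\tau n^{-1/10}\le n^{-1/20}\le e^{-k/\tau_0},
\]
and the input belongs to the required class.

Let $Z:=E(\dot q_t\dot q_t^\T)$ and $C:=E(q_{t+1}q_t^\T)$. Using $S^\T=-S$, we
find $(C^\T-C)/2=s_1^2\chi S$ and $Z=s_1^2Z_0+2s_2^2gg^\T$, where
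\[
0\preceq Z_0:=\sum_{k=0}^{\tau-1}
\big((a_{k+1}-a_k)^2I+(b_{k+1}-b_k)^2SS^\T\big)\preceq\frac{5\pi^2}{\tau}I .
\]
By stationarity, $E(q_t\dot q_t^\T)=-Z/2+(C^\T-C)/2$. Therefore
\begin{equation}\label{eq:H}
n\eta\,E(u_t\dot q_t^\T)=\frac{n\mu}2Z+n\eta^2s_1^2\chi S
=\Lambda S+\gamma gg^\T+\frac{\tau}{140\chi}Z_0=:H .
\end{equation}
The last summand has norm at most $5\pi^2/210<1/4$, so \eqref{eq:flow} applies.

{\it Step 3: the dictionary.} Take the centers $\bar u_0:=0$ and
$\bar u_i:=\varsigma\mathrm e_i$, $1\le i\le L$, where $\mathrm e_i$ are the
coordinate vectors. As $\varsigma\to0$, the basis
\[
\kappa(\cdot,\bar u_0),\qquad
\big(\kappa(\cdot,\bar u_i)-\kappa(\cdot,\bar u_0)\big)/\varsigma
\quad(1\le i\le L)
\]
of $\cM$ has a Gram matrix tending to the identity. Its values at $u$ tend to
$e^{-\norm u^2/2}(1,u)$. The quantities \eqref{eq:TR} do not depend on the
choice of orthonormal coordinates. By bounded convergence for each fixed $n$,
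it suffices to prove \eqref{eq:goal} for the regressors
\[
x_t=\sqrt{\omega_t}\,(1,u_t),\qquad\omega_t:=e^{-\norm{u_t}^2},
\]
which again satisfy $\norm{x_t}\le1$.

{\it Step 4: the filter follows the flow.} Write $X_t=O^*(n^{-a})$ if, for each
fixed $j<\infty$, the $L^j$ norm of $\norm{X_t}$ is at most a constant times
$n^{-a}$ times a power of $\log n$, uniformly in $0\le t\le n$. The constants
may depend on $j$ and on the fixed parameters. By H\"older's inequality, the
exponents add under multiplication. We have $H=O^*(1)$. Since
$p\ge n^{-0.1}$, the vectors $q_t$, $\dot q_t$ and $u_t$ are $O^*(n^{-0.45})$,
and $1-\omega_t=O^*(n^{-0.9})$.

Let $y_t:=e^{-tH/n}y_0$, so that $\norm{y_t}\le1$. Define $\hat y_0:=y_0$ and
$\hat y_{t+1}:=\hat y_t-\eta u_t\dot q_t^\T y_t$. Then
\[
\hat y_t-y_t=-\sum_{s=0}^{t-1}\Big(\eta u_s\dot q_s^\T-\frac Hn\Big)y_s
+O^*(n^{-1}).
\]
The summands are $O^*(n^{-0.9})$ and have mean zero by \eqref{eq:H}. They are
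independent within each residue class modulo $\tau$. For independent centered
variables and $j\ge2$, the Marcinkiewicz--Zygmund inequality gives
$\norm{\sum X_s}_j\le C_j(\sum\norm{X_s}_j^2)^{1/2}$. Applying it to each
coordinate and each class, we get $\hat y_t-y_t=O^*(n^{-0.4})$.

Put $\hat z_t:=(-\eta q_t^\T\hat y_t,\ \hat y_t)$. Its inner product with
$(1,u_t)$ is $\dot q_t^\T\hat y_t$. Hence
\[
A_t\hat z_t-\hat z_{t+1}=\eta
\begin{pmatrix}
(1-\omega_t)\dot q_t^\T\hat y_t+q_{t+1}^\T(\hat y_{t+1}-\hat y_t)\\[2pt]
u_t\dot q_t^\T(y_t-\omega_t\hat y_t)
\end{pmatrix}=O^*(n^{-1.3}).
\]
Start the filter from the unit vector $z:=(0,y_0)=\hat z_0+O^*(n^{-0.45})$.
Since $\norm{A_t}\le1$, the norm of $z_n-\hat z_n$ is at most the initial
discrepancy plus the sum of these $n$ defects. Thus
\begin{equation}\label{eq:track}
z_n=:(z_n',z_n'')=(0,e^{-H}y_0)+O^*(n^{-0.3}),\qquad
E\big((g^\T z_n'')^2\big)\ge\tfrac1{16}-o(1).
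\end{equation}

{\it Step 5: the two errors.} Let $u$ be $u_n$ for the bound on $\cT_n$, and a
copy of $u_n$ independent of the whole input for the bound on $\cR_n$. Put
$Y:=z_n'+u^\T z_n''$, which is $O^*(n^{-0.3})$. The error in question is at
least
\[
E\big(e^{-\norm u^2}Y^2\big)\ge E(Y^2)-E(\norm u^2Y^2)=E(Y^2)-o(1/n).
\]

For $\cT_n$, choose $c_1=1$ and $c_k=0$ otherwise. The innovations before time
$n$ determine $z_n$. Given them, $Y$ has variance at least
$s_2^2(g^\T z_n'')^2$, which is the contribution of $\xi_n'$. With
\eqref{eq:track}, this gives the first part of \eqref{eq:goal}.

For $\cR_n$, choose $c_k$ proportional to $a_k$. Then
$\sum c_k^2=2/(4\sin^2(\vartheta/2))\ge1+\tau^2/\pi^2$, because
$4\sin^2(\vartheta/2)\le\min\{1,\pi^2/\tau^2\}$. Given $z_n$, the variance of
$Y$ is at least $s_2^2(g^\T z_n'')^2$ times
\[
\sum_{k=0}^{\tau-1}(c_{k+1}-c_k+\eta c_k)^2=2-2\eta+\eta^2\sum_kc_k^2
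\ge1+\frac{\eta^2\tau^2}{\pi^2}\ge\frac{(1+\eta\tau)^2}{11}.
\]
This gives the second part of \eqref{eq:goal}.\qed

The second example uses the linear kernel on the unit ball, with the
coordinate vectors as the dictionary, so that $x_n=u_n$. For $\eta$ near $2$,
the updates are almost reflections and can imitate a random walk on a tree.
The use of a reversible walk with a concentrated arrival time is borrowed from
the study of hitting times (cf.\ \cite{npz}).

\begin{theorem}[Exact order for independent inputs]\label{th:loweriid}
Fix $0<\eta<2$. Over all dimensions and all i.i.d.\ regressors with
$\norm{x_n}\le1$, for all sufficiently large $n$,
\[
\sup\cT_n\asymp\frac1{\eta\delta^{3/2}n}.
\]
\end{theorem}
\pf The upper bound is Theorem~\ref{th:iid}. If $\delta>1/6$, take a scalar
regressor equal to $1$ with probability $1/(\mu n)$ and to $0$ otherwise. Then
$\cT_n=(1-1/n)^n/(\mu n)\ge1/(4\mu n)$, which suffices.

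Let $\delta\le1/6$ and $m:=\lfloor1/(6\delta)\rfloor\ge1/(12\delta)$. Take the
rooted $b$-ary tree of depth $m$, with $b$ chosen below, and give each edge the
rate $m/b$. Join each leaf to a new vertex of its own by a {\it fast} edge of
rate $m^{3/2}$. Index the coordinates by the vertices. At each step, draw the
edge $\{i,j\}$ with probability equal to its rate divided by $n$, and set
$x_t:=(\mathrm e_i-\mathrm e_j)/\sqrt2$. With the remaining probability, set
$x_t:=0$. When $\{i,j\}$ is drawn,
\[
A_t=\frac\delta2I+\Big(1-\frac\delta2\Big)\Pi_{ij},
\]
where $\Pi_{ij}$ swaps the two coordinates.

Start from $z:=\mathrm e_{\rm root}$. Then every $z_t$ is a probability vector.
Let a walker start at the root and cross each drawn edge that is incident to
its position. After at most $3m$ crossings, the entry of $z_t$ at the walker is
at least $(1-\delta/2)^{3m}\ge3/4$. In that case, the regressor $x$ of any edge
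incident to the walker satisfies $(x^\T z_t)^2\ge1/8$. Let $\mathcal E_n$ be the
event that, at time $n$, the walker is at an end of a fast edge and has made at
most $3m$ crossings. Then
\[
\cT_n\ge\frac{m^{3/2}}{8n}\,P(\mathcal E_n).
\]

As $n\to\infty$, $P(\mathcal E_n)$ tends to the corresponding probability at
time $1$ for the continuous-time walk with the given rates. Suppress the jumps
of this walk toward the root along edges that are not fast. Such jumps have
rate at most $m/b$, so the probability changes by at most $m/b$. The modified
walk reaches a leaf at a time $W$, which is a sum of $m$ independent
exponential variables of rate $m$. By the central limit theorem, and by
positivity for each $m$,
\[
c_*:=\inf_{m\ge1}P(1-m^{-1/2}\le W\le1)>0 .
\]
Given such a value of $W$, the number of further crossings up to time $1$ has
mean at most $m$. By Markov's inequality, it is at most $2m$ with probability
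at least $1/2$. Choosing $b\ge4m/c_*$ gives
$\lim_nP(\mathcal E_n)\ge c_*/4$. Since $m\ge1/(12\delta)$ and $\eta\ge1$, the
lower bound follows.\qed

\section{Conclusion}

This paper established mean-square stability of Natural KLMS for all
$0<\eta<2$ under geometrically mixing inputs, and bounded its transient and
steady-state MSE with constants independent of the dictionary. The transient
bounds are sharp in the time, the step size and the input memory. They show
that dependence is costlier on a fresh input than on the learning curve, a
difference that the independence assumption hides. The results are worst-case
guarantees, and so complement the model of \cite{tyr}, which predicts the curve
of a given i.i.d.\ Gaussian input. Sharpness was shown for large $n$ and
unrestricted input dimension. The exact orders for short horizons and for a
fixed input dimension remain open, as does the question of whether the Gaussian
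kernel attains the exponent $3/2$ of Theorem~\ref{th:loweriid}.

\end{document}
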